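\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}\newcommand{\cB}{\mathcal B}\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}\newcommand{\dd}{\,\mathrm d}
\newcommand{\GW}{\mathrm{GW}}\newcommand{\GM}{\mathrm{GM}}\newcommand{\RGM}{\mathrm{RGM}}
\newcommand{\MMD}{\mathrm{MMD}}\newcommand{\Pdim}{\mathrm{Pdim}}\newcommand{\dis}{\mathrm{dis}}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem*{remark}{Remark}

\title{Short Proofs for the Reversible Gromov-Monge Distance\\ and Its Sampler}
\author{Claude}
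\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hur, Guo, and Liang that the Reversible Gromov-Monge (RGM) distance equals the Gromov-Wasserstein distance on spaces without atoms. We regard a coupling as a probability space and replace each of its two projections, separately, by an invertible map that barely changes the corresponding cost function. The argument needs no optimal coupling, no weak convergence, and no discretization of the coupling into a matrix. We also reprove the other principal result of those authors, the rate of convergence of the RGM sampler, by symmetrizing the whole objective once. This gives explicit constants and removes one assumption.
\end{abstract}

\section{Introduction}

Two probability distributions can be matched by a coupling or by a map. Couplings always exist, but a sampler needs a map, which turns a draw from one distribution into a draw from the other. On the real line, composing a continuous distribution function with a quantile function supplies one. Between unrelated spaces, one would like a map that also respects the pairwise costs within each space. The Gromov-Wasserstein (GW) distance \cite{Mem,CM} measures how well a coupling can respect these costs, so it is natural to ask how much is lost by insisting on an invertible map.

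Hur, Guo, and Liang \cite{HGL} formalized this question through the Reversible Gromov-Monge (RGM) distance. Their Theorem 3 states that nothing is lost: RGM equals GW when the measures have no atoms and the costs are bounded. Their Theorem 4 bounds the excess risk of the sampler obtained by minimizing a penalized RGM objective on data. (We follow the numbering of their arXiv version.) In this paper, we take the equality as the main theorem and simplify its proof. We then do the same for the rate, whose original proof is much longer.

\paragraph{Main contributions}
Both results are due to \cite{HGL}. What we contribute is their proofs.
\begin{itemize}
\item For the equality, we work on the space $(\cX\times\cY,\gamma)$ of a given coupling $\gamma$. If its projections onto $\cX$ and $\cY$ were invertible, $\gamma$ would already come from an invertible map. A one-paragraph lemma makes a projection invertible at a small price. Applying it twice proves the theorem, even for square-integrable costs.
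\item For the rate, we write the objective, penalties included, as the average of a single bounded function of four sample points. The ghost sample argument then applies to it directly. The only results we quote are McDiarmid's inequality and Sauer's lemma. The separation condition \cite[Assumption 6]{HGL} is not needed.
\end{itemize}

\paragraph{Organization}
After a comparison with earlier proofs, Section~\ref{sec:background} fixes definitions, Section~\ref{sec:results} states the two theorems, and Section~\ref{sec:discussions} comments on their scope. Complete proofs follow in Sections~\ref{sec:analytic}--\ref{sec:aux}.

\subsection{Related Literature}

The proof of the equality in \cite{HGL} moves both spaces to $[0,1]$ by the isomorphism theorem for measures and takes an optimal coupling. It approximates that coupling weakly by bijections, using a theorem of Brenier and Gangbo \cite{BG}, and passes to the limit by weak continuity of the GW objective \cite{CM}. M\'emoli and Needham \cite[Theorem 2]{MN} use this scheme to show that GW equals the Gromov-Monge distance for $L^p$ costs. They note that the journal version of \cite{HGL} reaches similar generality, so our extension to unbounded costs is not new. The recent treatment of metric-space-valued costs in \cite[Proposition 3.7]{BMNN} builds the bijections by hand from the masses of dyadic squares, and again concludes by weak continuity. For weak density of invertible couplings in general, see \cite[Corollary 3.20]{CSS}.

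The closest argument, and the simplest earlier one we know, comes from graph limits. Janson \cite[Theorem 6.9]{Jan} shows that couplings and bijections define the same cut distance, by a proof that adapts to $L^p$ norms. It moves to $[0,1]$, replaces both kernels by step functions, reduces the coupling to a matrix of masses, and realizes that matrix by rearranging intervals. We keep the step functions and omit the other three steps. In their place we apply the isomorphism theorem on each cell of a partition. This device is also known: in mean field games, it is used to match two random variables with the same law approximately \cite[Lemma 6.4]{Car}, \cite[Lemma 5.23]{CD}. Applying it to the projections of a coupling lets us treat $\cX$ and $\cY$ separately, so their partitions never have to be fitted together.

The proof of the rate in \cite{HGL} handles the cost term by covering numbers. For the penalties, it bounds four Rademacher complexities through a chaining inequality for Gaussian quadratic forms. Rates for a related two-map objective appear in \cite{ZMGS}. General routes to uniform bounds for nonlinear statistics include Hoeffding's reduction of $U$-statistics to independent sums, as in \cite{CLV}, and the Gaussian complexity bounds of \cite{MP}. We need neither. Our proof is the swapping argument of Vapnik and Chervonenkis \cite{VC}, run with McDiarmid's inequality \cite{McD} and the usual quantization of real-valued classes \cite[Chapter 12]{AB}.

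\section{Background}\label{sec:background}

All sets and maps are Borel. A Polish probability space $(\cX,\mu)$ is a complete separable metric space with a probability measure; it is non-atomic if every point has mass zero. We write $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$, and $\cT(\mu,\nu)$ for the maps $T$ with $T_\#\mu=\nu$. For $\phi\colon\cZ\to\cX$ and $c\colon\cX\times\cX\to\R$, put
\[
c^\phi(z,z')=c(\phi(z),\phi(z'))\;.
\]

A network space $(\cX,\mu,c_\cX)$ is a Polish probability space with a cost function $c_\cX\colon\cX\times\cX\to\R$. The full support condition of \cite{HGL} will play no role. Given two network spaces, the distortion of $\gamma\in\Pi(\mu,\nu)$ is
\[
\dis(\gamma)=\left(\iint\big(c_\cX(x,x')-c_\cY(y,y')\big)^2\dd\gamma(x,y)\dd\gamma(x',y')\right)^{1/2}.
\]

\begin{definition}
Let $\cI(\mu,\nu)$ consist of the pairs $F\colon\cX\to\cY$, $B\colon\cY\to\cX$ with $(\Id,F)_\#\mu=(B,\Id)_\#\nu$. The Gromov-Wasserstein, Gromov-Monge, and Reversible Gromov-Monge distances are
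\begin{gather*}
\GW(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\dis(\gamma)\;,\qquad
\GM(\mu,\nu)=\inf_{T\in\cT(\mu,\nu)}\dis\big((\Id,T)_\#\mu\big)\;,\\
\RGM(\mu,\nu)=\inf_{(F,B)\in\cI(\mu,\nu)}\left(\iint\big(c_\cX(x,B(y))-c_\cY(F(x),y)\big)^2\dd\mu(x)\dd\nu(y)\right)^{1/2}.
\end{gather*}
\end{definition}

The RGM objective at $(F,B)\in\cI(\mu,\nu)$ is the distortion of $\gamma=(\Id,F)_\#\mu=(B,\Id)_\#\nu$. To see this, use the first expression for one copy of $\gamma$ and the second for the other. Since such an $F$ lies in $\cT(\mu,\nu)$, we always have
\begin{equation}\label{eq:easy}
\GW(\mu,\nu)\le\GM(\mu,\nu)\le\RGM(\mu,\nu)\;.
\end{equation}

\begin{definition}
A map $\phi\in\cT(\mu,\nu)$ is a measure isomorphism if there is a map $\bar\phi\colon\cY\to\cX$, called its inverse, such that $\bar\phi\circ\phi=\Id$ holds $\mu$-almost everywhere.
\end{definition}

This notion ignores the costs. It implies $\bar\phi_\#\nu=\mu$. It also implies $\phi\circ\bar\phi=\Id$ $\nu$-a.e., because $\phi\circ\bar\phi\circ\phi=\phi$ $\mu$-a.e. Thus inverses and compositions of measure isomorphisms are measure isomorphisms.

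\section{Summary of Results}\label{sec:results}

\subsection{Equality of the Three Distances}

The main theorem says that \eqref{eq:easy} is tight in the absence of atoms. Bounded costs give \cite[Theorem 3]{HGL}.

\begin{theorem}\label{thm:equality}
Let $(\cX,\mu,c_\cX)$ and $(\cY,\nu,c_\cY)$ be non-atomic network spaces with $c_\cX\in L^2(\mu\otimes\mu)$ and $c_\cY\in L^2(\nu\otimes\nu)$. Then $\GW(\mu,\nu)=\GM(\mu,\nu)=\RGM(\mu,\nu)$.
\end{theorem}

The proof is in Section~\ref{sec:analytic}.

\subsection{Statistical Rate of Convergence}

Now let $\cX$ and $\cY$ be subsets of Euclidean spaces, with positive semidefinite kernels $K_\cX$ and $K_\cY$. The squared maximum mean discrepancy of a kernel $K$ is $\MMD_K^2(\alpha,\beta)=\iint K\dd(\alpha-\beta)\dd(\alpha-\beta)$. For weights $\lambda_1,\lambda_2,\lambda_3\ge0$, the objective of the RGM sampler is
\begin{align*}
C(\mu,\nu,F,B)={}&\iint\big(c_\cX(x,B(y))-c_\cY(F(x),y)\big)^2\dd\mu(x)\dd\nu(y)\\
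&+\lambda_1\MMD^2_{K_\cX\otimes K_\cY}\big((\Id,F)_\#\mu,(B,\Id)_\#\nu\big)\\
&+\lambda_2\MMD^2_{K_\cX}(\mu,B_\#\nu)+\lambda_3\MMD^2_{K_\cY}(F_\#\mu,\nu)\;.
\end{align*}
It is minimized over classes $\cF$ of maps $\cX\to\cY$ and $\cB$ of maps $\cY\to\cX$, whose coordinate classes we denote by $\cF_k$ and $\cB_\ell$. The following condition collects Assumptions 1--5 of \cite{HGL}. (A positive semidefinite kernel that is bounded on the diagonal is bounded everywhere.)

\begin{assumption}\label{a:all}
There are constants $M\ge1$ and $L,b>0$ with the following properties.
\begin{itemize}
\item $|c_\cX|$, $|c_\cY|$, $|K_\cX|$, and $|K_\cY|$ are at most $M$.
\item $c_\cX$ is $L$-Lipschitz in its second argument, $c_\cY$ in its first, and $K_\cX,K_\cY$ in each argument.
\item The functions in every $\cF_k$ and $\cB_\ell$ take values in $[-b,b]$.
\end{itemize}
\end{assumption}

The pseudo-dimension $\Pdim(\cG)$ of a class of real functions is the largest $q$ for which there are pairs $(z_i,r_i)_{i\le q}$ such that $(\mathbf 1\{g(z_i)\ge r_i\})_{i\le q}$ takes all $2^q$ values as $g$ ranges over $\cG$. Set
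\[
D=\sum_k\Pdim(\cF_k)+\sum_\ell\Pdim(\cB_\ell)\;,\qquad\Lambda=1+\lambda_1+\lambda_2+\lambda_3\;.
\]
Let $\widehat\mu_m$ and $\widehat\nu_n$ be the empirical measures of independent draws $x_1,\dots,x_m\sim\mu$ and $y_1,\dots,y_n\sim\nu$. As usual, estimated maps are taken to be jointly measurable in the data and their argument.

\begin{theorem}\label{thm:stat}
Suppose Assumption~\ref{a:all} holds and $(\widehat F,\widehat B)$ minimizes $C(\widehat\mu_m,\widehat\nu_n,\cdot,\cdot)$ over $\cF\times\cB$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
C(\mu,\nu,\widehat F,\widehat B)-\inf_{\cF\times\cB}C(\mu,\nu,F,B)\le32\Lambda M(3M+Lb)\sqrt{\frac{D\log(2mn+1)+\log(3/\delta)}{m\wedge n}}\;.
\]
\end{theorem}

The proof is in Section~\ref{sec:stat}.

\begin{remark}
For $m\vee n\ge2$, we have $\log(2mn+1)\le4\log(m\vee n)$ and $\log(3/\delta)\le2\log\frac{m\vee n}{\delta}$. The bound is therefore at most a constant times
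\[
\sqrt{\frac{\log\frac{m\vee n}{\delta}}{m\wedge n}}+\sqrt{\frac{D\log(m\vee n)}{m\wedge n}}\;,
\]
which is the rate in \cite[Theorem 4]{HGL}.
\end{remark}

\section{Discussions}\label{sec:discussions}

\paragraph{The isomorphism theorem}
Like the earlier proofs, ours uses the classical fact that any two non-atomic Polish probability spaces are measure isomorphic. This cannot be avoided, as it is the case $c_\cX=c_\cY=0$ of Theorem~\ref{thm:equality}. Indeed, that case says that some $(F,B)\in\cI(\mu,\nu)$ exists. The associated coupling is carried by $\{x=B(y)\}$, so $B\circ F=\Id$ $\mu$-a.e. We include the short standard proof of the fact as Lemma~\ref{lem:iso}.

\paragraph{Scope}
As in \cite{HGL}, Theorem~\ref{thm:equality} compares infima and does not produce an optimal map, and Theorem~\ref{thm:stat} concerns an exact empirical minimizer. We do not revisit the metric axioms or the representer theorem of that paper.

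\appendix
\begin{center}{\large\textbf{SUPPLEMENTARY MATERIAL}}\end{center}

\section{Analysis of GW = RGM}\label{sec:analytic}

We first show that any measure-preserving map can be traded for an invertible one with almost the same effect on a given cost. In this section, $\|\cdot\|$ is the norm of $L^2(\gamma\otimes\gamma)$.

\begin{lemma}\label{lem:invert}
Let $(\cZ,\gamma)$ and $(\cX,\mu)$ be non-atomic Polish probability spaces, $\pi\in\cT(\gamma,\mu)$, $c\in L^2(\mu\otimes\mu)$, and $\epsilon>0$. There is a measure isomorphism $\phi\in\cT(\gamma,\mu)$ with $\|c^\phi-c^\pi\|\le2\epsilon$.
\end{lemma}

\begin{proof}
Indicators of rectangles span a dense subspace of $L^2(\mu\otimes\mu)$. Hence there are a finite partition $(A_i)$ of $\cX$ and a function $s$, constant on each $A_i\times A_j$, within $\epsilon$ of $c$ in $L^2(\mu\otimes\mu)$. When $\mu(A_i)>0$, Lemma~\ref{lem:iso} gives a measure isomorphism $\phi_i$ from $\gamma(\,\cdot\mid\pi^{-1}(A_i))$ to $\mu(\,\cdot\mid A_i)$. Put $\phi=\phi_i$ on $\pi^{-1}(A_i)$ and $\bar\phi=\bar\phi_i$ on $A_i$, using constant maps for null cells. Since $\gamma(\pi^{-1}(A_i))=\mu(A_i)$, we have $\phi_\#\gamma=\mu$. For almost every $z$, the points $\phi(z)$ and $\pi(z)$ lie in the same cell. Therefore $\bar\phi\circ\phi=\Id$ and $s^\phi=s^\pi$ almost everywhere. As both $\phi$ and $\pi$ push $\gamma$ to $\mu$,
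\[
\|c^\phi-c^\pi\|\le\|(c-s)^\phi\|+\|(c-s)^\pi\|\le2\epsilon\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
Fix $\gamma\in\Pi(\mu,\nu)$ and $\epsilon>0$. The space $(\cX\times\cY,\gamma)$ is non-atomic because $\mu$ is. Apply Lemma~\ref{lem:invert} to its projections $\pi_\cX$ and $\pi_\cY$, with costs $c_\cX$ and $c_\cY$, to get measure isomorphisms $\phi\in\cT(\gamma,\mu)$ and $\psi\in\cT(\gamma,\nu)$. Let $F=\psi\circ\bar\phi$ and $B=\phi\circ\bar\psi$. Then $F\circ\phi=\psi$ and $B\circ\psi=\phi$ hold $\gamma$-a.e., so
\[
(\Id,F)_\#\mu=(\phi,\psi)_\#\gamma=(B,\Id)_\#\nu\;.
\]
Thus $(F,B)\in\cI(\mu,\nu)$, and
\[
\RGM(\mu,\nu)\le\dis\big((\phi,\psi)_\#\gamma\big)=\|c_\cX^\phi-c_\cY^\psi\|\le\|c_\cX^{\pi_\cX}-c_\cY^{\pi_\cY}\|+4\epsilon=\dis(\gamma)+4\epsilon\;.
\]
Taking the infimum over $\gamma$ and $\epsilon$ gives $\RGM\le\GW$, and \eqref{eq:easy} finishes the proof.
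\end{proof}

\begin{remark}
The same proof works with the exponent $2$ replaced throughout by any $p\in[1,\infty)$.
\end{remark}

\section{Statistical Theory}\label{sec:stat}

Write $\theta=(F,B)$ and $S=(x_1,\dots,x_m,y_1,\dots,y_n)$. Let $C(\theta)$ and $C_S(\theta)$ be the population and empirical objectives. We may assume $D<\infty$, and we set
\[
N=m\wedge n\;,\quad R=8\Lambda M^2\;,\quad u=D\log(2mn+1)+\log(3/\delta)\;,\quad t=4R\sqrt{u/N}\;.
\]
Note that $u\ge1$ and $u\ge D$.

\subsection{The Objective as a Single Average}

The three penalties add up to $\MMD_K^2((\Id,F)_\#\mu,(B,\Id)_\#\nu)$ for the kernel
\[
K\big((x,y),(x',y')\big)=\lambda_1K_\cX(x,x')K_\cY(y,y')+\lambda_2K_\cX(x,x')+\lambda_3K_\cY(y,y')\;.
\]
With $v=(x,F(x))$, $v'=(x',F(x'))$, $w=(B(y),y)$, and $w'=(B(y'),y')$, define
\[
h_\theta(x,x',y,y')=\big(c_\cX(x,B(y))-c_\cY(F(x),y)\big)^2+K(v,v')+K(w,w')-2K(v,w)\;.
\]
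Then $|h_\theta|\le R/2$, and
\begin{equation}\label{eq:average}
C(\theta)=\int h_\theta\dd(\mu\otimes\mu\otimes\nu\otimes\nu)\;,\qquad
C_S(\theta)=\frac1{m^2n^2}\sum_{i,i',j,j'}h_\theta(x_i,x_{i'},y_j,y_{j'})\;.
\end{equation}
We read off three properties.
\begin{enumerate}
\item[(a)] \emph{Changing one $x_i$ changes $C_S(\theta)$ by at most $2R/m$, and changing one $y_j$ changes it by at most $2R/n$.} The affected terms make up a fraction at most $2/m$ or $2/n$ of the sum.
\item[(b)] \emph{The bias satisfies $|\E C_S(\theta)-C(\theta)|\le2R/N$.} Terms with $i\ne i'$ and $j\ne j'$ have mean $C(\theta)$, and the others make up a fraction at most $1/m+1/n$.
\item[(c)] \emph{If every $F(x_i)$ and $B(y_j)$ moves by at most $\eta$, then $C_S(\theta)$ changes by at most $8\Lambda ML\eta$.} The square in $h_\theta$ changes by at most $4M\cdot2L\eta$. The kernel $K$ is $(\Lambda-1)ML$-Lipschitz in each of its four arguments, and two of them move in each occurrence. So the kernel terms change by at most $8(\Lambda-1)ML\eta$ in total.
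\end{enumerate}

\subsection{Symmetrization}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $\widehat\theta=\widehat\theta(S)$ be the empirical minimizer, let $S'$ be an independent copy of $S$, and fix $\theta_0\in\cF\times\cB$. Since $C_S(\widehat\theta)\le C_S(\theta_0)$,
\begin{equation}\label{eq:split}
C(\widehat\theta)-C(\theta_0)\le\big[C(\widehat\theta)-C_{S'}(\widehat\theta)\big]+\big[C_{S'}(\widehat\theta)-C_S(\widehat\theta)\big]+\big[C_S(\theta_0)-C(\theta_0)\big]\;.
\end{equation}

\emph{The outer terms.} The squares of the bounds in (a) sum to at most $8R^2/N$. By Lemma~\ref{lem:mcd}, for fixed $\theta$, each one-sided deviation of $C_S(\theta)$ from its mean exceeds $t/2$ with probability at most $e^{-u}$. By (b), that mean is within $t/2$ of $C(\theta)$. Hence the last term of \eqref{eq:split} exceeds $t$ with probability at most $e^{-u}$. Conditioning on $S$ gives the same for the first term.

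\emph{Finitely many representatives.} Fix $S$ and $S'$. For each $\theta$, record whether each coordinate of $F$ or $B$, at each point of these samples in its domain, is at least $-b+2bj/N$, for $j=1,\dots,N$. This makes at most $2mn$ comparisons per coordinate. By Lemma~\ref{lem:sauer}, there are at most $(2mn+1)^D$ distinct records. Choose one representative in $\cF\times\cB$ for each.

At the sample points, every coordinate of $\theta$ is within $2b/N$ of that of its representative. At most $D$ coordinates can differ, because a class of pseudo-dimension zero is a single function. Thus (c) applies with $\eta=2b\sqrt D/N$. On any sample assembled from $S$ and $S'$, passing to the representative changes the empirical objective by at most
\[
\tau=16\Lambda MLb\sqrt{u/N}\;.
\]

\emph{The middle term.} Keep $S,S'$ fixed, and draw $\sigma$ uniformly from $\{\pm1\}^{m+n}$. Let $S_\sigma$ take its entries from $S$ where $\sigma$ is $+1$ and from $S'$ elsewhere, and put
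\[
\Delta_\theta(\sigma)=C_{S_{-\sigma}}(\theta)-C_{S_\sigma}(\theta)\;.
\]
This function is odd in $\sigma$, so it has mean zero. Flipping one sign changes it by at most twice the bound in (a), so Lemma~\ref{lem:mcd} gives $\PP_\sigma(\Delta_\theta>t)\le e^{-u}$. Take a union bound over the representatives. Outside a set of signs of probability at most $(2mn+1)^De^{-u}=\delta/3$, we get $\Delta_\theta(\sigma)\le t+2\tau$ for every $\theta$, and in particular for $\theta=\widehat\theta(S_\sigma)$. Now average over $S,S'$. Since $(S_\sigma,S_{-\sigma})$ has the same law as $(S,S')$, the middle term of \eqref{eq:split} exceeds $t+2\tau$ with probability at most $\delta/3$.

As $e^{-u}\le\delta/3$, the three bounds give
\[
\PP\big(C(\widehat\theta)>C(\theta_0)+3t+2\tau\big)\le\delta\;,\qquad 3t+2\tau=32\Lambda M(3M+Lb)\sqrt{u/N}\;.
\]
Let $C(\theta_0)$ decrease to $\inf C$ along a sequence. These events increase to $\{C(\widehat\theta)>\inf C+3t+2\tau\}$, which therefore has probability at most $\delta$.
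\end{proof}

\section{Auxiliary Lemmas}\label{sec:aux}

The first lemma is the almost-everywhere form of the isomorphism theorem for measures; compare \cite[Theorem 17.41]{Kec}. Its classical proof is inverse transform sampling, applied after coding points by real numbers.

\begin{lemma}\label{lem:iso}
There is a measure isomorphism between any two non-atomic Polish probability spaces.
\end{lemma}

\begin{proof}
It suffices to find one from $(\cX,\mu)$ to $[0,1]$ with the uniform law. Enumerate as $U_1,U_2,\dots$ the balls with rational radii and centers in a countable dense set, and let $e(x)=\sum_k3^{-k}\mathbf 1\{x\in U_k\}$. For $r\in[0,1]$, let $a_j(r)$ be the center of the first $U_k$ of radius at most $1/j$ such that the $k$-th ternary digit of $r$ is $1$. Put $\bar e(r)=\lim_ja_j(r)$ on the Borel set where this sequence is defined and Cauchy, and let $\bar e$ be constant elsewhere. Then $\bar e\circ e=\Id$.

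In particular, $\rho=e_\#\mu$ has no atoms, so its distribution function $G$ pushes $\rho$ to the uniform law. The quantile function $\bar G(p)=\inf\{r\in[0,1]:G(r)\ge p\}$ pushes the uniform law back to $\rho$. We have $\bar G(G(r))\le r$, and both sides have the same mean under $\rho$, so they agree $\rho$-a.e. Hence $G\circ e$ is a measure isomorphism with inverse $\bar e\circ\bar G$.
\end{proof}

The remaining two lemmas are used only for Theorem~\ref{thm:stat}.

\begin{lemma}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $f$ be a function of finitely many independent random variables, and suppose that changing the $i$-th variable changes $f$ by at most $d_i$. Then, for every $u>0$,
\[
\PP\Big(f-\E f>\sqrt{\tfrac u2\textstyle\sum_id_i^2}\Big)\le e^{-u}\;.
\]
\end{lemma}

\begin{lemma}[Sauer \cite{Sau}, applied to subgraphs]\label{lem:sauer}
For any pairs $(z_i,r_i)_{i\le q}$, the vector $(\mathbf 1\{g(z_i)\ge r_i\})_{i\le q}$ takes at most $(q+1)^{\Pdim(\cG)}$ values as $g$ ranges over $\cG$.
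\end{lemma}

\end{document}
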